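# Metastability of stochastic search variable selection in semiparametric linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic search variable selection is well understood for the normal linear model. When the residual density is given a Dirichlet process mixture prior and the coefficients a semiparametric $g$-prior, the same search can be run conditionally on a matrix of cluster allocations, at little extra cost per iteration. We ask how many iterations this conditioning costs. For a fixed number of predictors, with the parameters confined to a large box, we show that the relaxation time of the Gibbs sampler is $\exp\{nD+o(n)\}$ almost surely. Here $D$ is the depth of the deepest spurious well in the entropy of $y-x'b$, viewed as a function of $b$. The underlying bound on escape times holds without the box and for a wide class of samplers. A new entropy inequality shows that $D=0$ for unimodal residual densities, whatever the distribution of the predictors. In contrast, $D>0$ for an equal mixture of $N(-2.5,1)$ and $N(2.5,1)$ with one binary predictor. We give a Metropolis move that removes the exponential slowdown.

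## 1. INTRODUCTION

Bayesian variable selection is usually carried out by Markov chain Monte Carlo, often through stochastic search variable selection (SSVS) (George and McCulloch, 1993). For Gaussian linear regression there is theory for both the posterior and the algorithm. Mixtures of $g$-priors select consistently (Liang et al., 2008), and local searches over the model space mix rapidly under conditions on the design and the signal (Yang, Wainwright and Jordan, 2016; Zhou et al., 2022).

Kundu and Dunson (2011) removed the Gaussian assumption by modeling the residual density as a Dirichlet process (DP) location mixture of normals. Given the $n\times k$ matrix $A$ that allocates subjects to clusters, their model is
$$Y^n\sim N(X\beta,\tau^{-1}\Sigma_A),\qquad \Sigma_A=I+AA'. \tag{1}$$
Their semiparametric $g$-prior is conjugate for (1), so one can alternate between updating $A$ and running ordinary SSVS given $A$. They found an iteration to be only slightly slower than under the normal model. They illustrated the statistical gains with the bimodal residual density $0.5N(-2.5,1)+0.5N(2.5,1)$. In a diabetes study, where the fitted residual density was unimodal and skewed, they found the output insensitive to the starting point. This raises the question of whether the allocations can adapt to a wrong value of $\beta$ and then hold the search there, and whether the shape of the residual density matters.

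Later theory for regression with unknown residual density has concentrated on the posterior, with selection consistency established for symmetric residuals by Chae, Lin and Dunson (2019) and Lee, Chae and Lin (2021). There is also a literature on samplers for mixture models. Tosh and Dasgupta (2014) gave exponential lower bounds for finite Gaussian mixtures, and Mou et al. (2019) obtained polynomial mixing for a modified sampler in a symmetric two-component model. Jonasson (2026) related the mixing of mean-field Gibbs samplers to local minima of a limiting function. For DP mixtures, Hastie, Liverani and Richardson (2015) studied mixing empirically, and Franzolini and Gaffi (2026) bounded the cost of an iteration of the slice sampler. We know of no result on the mixing time of variable selection with a nonparametric residual density.

We determine the exact exponential order of the relaxation time. It is governed by the entropy of $y-x'b$, a function used as an estimation criterion by Wolsztynski, Thierry and Pronzato (2005). The exponent is the critical depth of this function, in the sense introduced for simulated annealing by Hajek (1988) and Holley and Stroock (1988). Their results concern a fixed finite landscape. Here the chain moves over all partitions of $n$ subjects and can change $\beta$ by a large amount in one step. We have to show that the partitions add no barriers and that the large steps bypass none.

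We then show that unimodal residuals never produce a barrier. This requires that $h(\epsilon+tZ)$, with $h$ the differential entropy, be nondecreasing in $t\ge0$ for unimodal $\epsilon$ and arbitrary independent $Z$. Such inequalities have been studied as analogues of the Kneser–Poulsen conjecture on unions of balls. Aishwarya et al. (2023) treat the cases where $\epsilon$ and $Z$ are both log-concave or both symmetric unimodal. For arbitrary $Z$ the inequality is known when $\epsilon$ is log-concave (Lewis and Thompson, 1981; Aishwarya and Li, 2024, Remark 6). Our version, for Shannon entropy on the line, needs neither log-concavity nor symmetry.

Section 2 describes the model and the samplers, and Section 3 states the asymptotic results. Section 4 gives a move that removes the barriers. Section 5 contains examples of slow mixing and Section 6 a discussion. Proofs are in the Appendix.

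## 2. STOCHASTIC SEARCH UNDER SEMIPARAMETRIC $g$-PRIORS

### 2.1 MODEL FORMULATION

The model of Kundu and Dunson (2011) is
$$y_i=x_i'\beta+\epsilon_i,\qquad \epsilon_i\sim f_{P,\tau}=\int N(\cdot\,;\alpha,\tau^{-1})\,dP(\alpha),\qquad P\sim DP(mP_0),\quad P_0=N(0,\tau^{-1}),$$
with prior $d\tau/\tau$ on the precision. We keep $m$ and the number of predictors $p$ fixed. We identify $A$ with the partition it defines. If the cluster sizes are $n_1,\dots,n_k$, its prior probability is $\pi(A)=m^k\prod_j\Gamma(n_j)/(m)_n$, where $(m)_n=\Gamma(m+n)/\Gamma(m)$.

The inclusion indicators $\gamma$ have prior $\pi(\gamma)$, excluded coefficients are zero, and
$$\beta_\gamma\mid A,g,\tau\sim N\{0,g\tau^{-1}(X_\gamma'\Sigma_A^{-1}X_\gamma)^{-1}\},\qquad g\sim\pi(g).$$
Thus $\gamma$ can be read off from $\beta$. Integrating out $g$ gives a proper density $\pi(\beta\mid A,\tau)$ with respect to $\lambda=(\delta_0+\text{Lebesgue})^{\otimes p}$. The posterior $\Pi$ is proportional to
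$$\mu(A,d\beta,d\tau)=\pi(A)\,N(Y^n;X\beta,\tau^{-1}\Sigma_A)\,\pi(\beta\mid A,\tau)\,\lambda(d\beta)\,d\tau/\tau .$$
For $U\subset\mathbb R^p$ we abbreviate $\mu(\beta\in U)$ to $\mu(U)$, and similarly for $\Pi$.

Let $e(b)=Y^n-Xb$ and $Q_A(b)=e(b)'\Sigma_A^{-1}e(b)$, and put
$$L_A(b)=\pi(A)\int_0^\infty N(Y^n;Xb,\tau^{-1}\Sigma_A)\frac{d\tau}{\tau}=c_AQ_A(b)^{-n/2},\qquad c_A\propto\pi(A)\prod_j(1+n_j)^{-1/2}.$$
For every $\tau$ the likelihood is a decreasing function of $Q_A$, and the prior on $\beta$ is proper. Hence
$$\mu(A,\beta\in U)\le\sup_{b\in U}L_A(b). \tag{2}$$

The *restricted posterior* is $\Pi$ conditioned on $\beta\in B=[-K,K]^p$ and $\tau\in\mathcal T_n=[n^{-1/2},n^{1/2}]$. Here $K$ is any constant for which the true coefficient vector is interior to $B$. We use the same symbols $\Pi$ and $\mu$ for the restricted versions, and we set $B=\mathbb R^p$ in the unrestricted case.

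### 2.2 Samplers

The *Gibbs sampler* chooses uniformly among $n+1$ updates. The first draws $(\beta,\tau)$, and hence $\gamma$, given $A$. Each of the others redraws the cluster of one subject $i$ given $(\beta,\tau)$ and the partition $A_{-i}$ of the remaining subjects, as in Algorithm 3 of Neal (2000).

More generally, an *alternating sampler* is a Markov chain with the following two properties. Every transition preserves the posterior, and a transition that changes $\beta$ moves at most one subject to another cluster. The chain may be time-inhomogeneous and may carry auxiliary variables.

This class allows any update of $A$ at fixed $\beta$, including slice sampling (Walker, 2007), split–merge moves (Jain and Neal, 2004) and exact draws. It allows any update of $(\gamma,\beta,g,\tau)$ at fixed $A$. It also allows single-subject updates with $\beta$ integrated out and then redrawn. The scheme of Kundu and Dunson (2011) has this form when its steps are implemented so as to preserve the posterior. In particular, the allocation step must account for the dependence of the prior of $\beta$ on $A$.

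For a reversible chain with stationary trajectory $\omega_0,\omega_1,\dots$, the relaxation time is the inverse spectral gap
$$t_{\rm rel}=\sup_F\frac{2\,\mathrm{Var}\,F(\omega_0)}{E\{F(\omega_1)-F(\omega_0)\}^2}.$$

## 3. ASYMPTOTIC PROPERTIES

The data follow $y_i=x_i'\beta_0+\epsilon_i$ for a fixed $\beta_0$. We make the following assumptions.

*(A1)* The pairs $(x_i,\epsilon_i)$ are i.i.d. copies of $(x,\epsilon)$, with $x$ and $\epsilon$ independent. The covariance matrix of $x$ is nonsingular, $\epsilon$ has a bounded density $f_0$, and $Ee^{c(|x|+|\epsilon|)}<\infty$ for some $c>0$.

*(A2)* The probabilities $\pi(\gamma)$ are fixed and positive. For some constant $C$, the probability density $\pi(g)$ satisfies $\pi(sg)\ge s^{-C}\pi(g)$ for all $s\ge1$ and $g>0$, and $\int_n^{2n}\pi(g)\,dg\ge n^{-C}$ for large $n$.

The hyper-$g$, hyper-$g/n$ and Zellner–Siow priors satisfy (A2). Let $y=x'\beta_0+\epsilon$, let $q_b$ be the density of $y-x'b$, and define the *residual entropy*
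$$H(b)=h(y-x'b)=-\int q_b\log q_b .$$
Let $H^*(b)$ be the infimum, over continuous paths in $B$ from $b$ to $\beta_0$, of the maximum of $H$ along the path. The *depth* is
$$D=\sup_{b\in B}\{H^*(b)-H(b)\}.$$
It measures the largest climb needed to reach the truth. The first lemma connects $H$ with the posterior.

**Lemma 1.** *Suppose (A1) and (A2) hold. Then $H$ is continuous and $\beta_0$ is its unique minimizer. Almost surely, for both the restricted and the unrestricted posterior:*

*(i) $\mu(U)\le\sum_A\max_{U}L_A\le\exp\{-n\min_UH+o(n)\}$, uniformly over the compact subsets $U$ of any bounded set.*

*(ii) $\mu(U)\ge\exp\{-n\inf_UH-o(n)\}$ if $U=\{0\}$ or $U$ is a nonempty open subset of $B$.*

Open sets and boundaries are taken relative to $B$. Our first theorem shows that every well of $H$ traps every alternating sampler.

**Theorem I.** *Suppose (A1) and (A2) hold, with the posterior restricted or not. Let $W\subset B$ be open with compact nonempty boundary. Let $U\subset W$ be either $\{0\}$ or a nonempty open set, and put $d=\min_{\partial W}H-\inf_UH$. Almost surely, every alternating sampler started from the posterior conditioned on $\beta\in U$ satisfies*
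$$\Pr\{\beta\text{ leaves }W\text{ within }T\text{ transitions}\}\le T\exp\{-nd+o(n)\}.$$
*The $o(n)$ term depends neither on $T$ nor on the sampler.*

**REMARK 1.** The case $U=\{0\}$ is a start at the empty model. If $m$ has a proper prior, the same proof applies to samplers that never change $A$ and $\beta$ in the same transition.

The next theorem shows that these wells are the only obstacles of exponential order, even when subjects are reallocated one at a time.

**Theorem II.** *Suppose (A1) and (A2) hold. The Gibbs sampler for the restricted posterior satisfies*
$$n^{-1}\log t_{\rm rel}\to D\quad\text{almost surely}.$$

**REMARK 2.** The exponent does not depend on $m$, $\pi(g)$ or $\pi(\gamma)$, and $f_0$ need not be smooth or a normal mixture. The lower bound holds for all reversible alternating samplers. No improvement of the clustering step at fixed $\beta$ can therefore reduce the exponent.

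It remains to find when $D$ vanishes. We call a density $f_0$ unimodal if every set $\{f_0>u\}$ is an interval.

**Lemma 2.** *Let $\epsilon$ and $Z$ be independent with finite variances, and let $\epsilon$ have a bounded unimodal density. Then $h(\epsilon+tZ)$ is nondecreasing in $t\ge0$.*

**Theorem III.** *Suppose (A1) and (A2) hold. Then $D=0$, so that the Gibbs sampler for the restricted posterior has $t_{\rm rel}=e^{o(n)}$, in each of the following cases.*

*(I) The density $f_0$ is unimodal.*

*(II) The vector $x$ is self-decomposable: for each $0<s<1$ it has the law of $sx+x_s$ with $x_s$ independent of $x$. This includes normal predictors.*

Part (I) covers skewed residuals together with categorical and correlated predictors. It is in line with the insensitivity to starting points that Kundu and Dunson (2011) reported for the diabetes data.

## 4. POSTERIOR COMPUTATION

By Theorem I, a remedy must change $\beta$ and the allocations together. One might expect that it must also propose a new shape for the residual density. In fact a translation suffices. For any density $f$ for which the expectations exist, independence of $x$ and $\epsilon$ gives
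$$-E\log f(y-x'b)=E\,\kappa\{x'(\beta_0-b)\},\qquad \kappa(z)=-E\log f(\epsilon+z). \tag{3}$$
So some translate of $f$ fits the true residuals at least as well as $f$ fits the wrong ones, and a suitable translation is supplied by one of the subjects.

Let $r$ be a probability density on $B$ with respect to $\lambda$, with $r\ge n^{-C}$ for some $C$. It may depend on the data, and could mix a uniform component with distributions centered at the least squares fits of the submodels. The *pivot move* is as follows.

*Step 1:* Draw the cluster locations $\eta_1,\dots,\eta_k$ from their normal full conditionals. Then draw $P=\sum_jw_j\delta_{\alpha_j}$ from $DP(mP_0+\sum_jn_j\delta_{\eta_j})$.

*Step 2:* Draw $\beta^*\sim r$ and a subject $i$ uniformly, and put $\Delta=x_i'(\beta-\beta^*)$. Form $P^*$ by adding $\Delta$ to each atom of $P$ whose weight exceeds $1/n$.

*Step 3:* Allocate the subjects independently, sending subject $l$ to the atom $\alpha_j^*$ of $P^*$ with probability proportional to $w_jN(e_l(\beta^*);\alpha_j^*,\tau^{-1})$. Call the resulting partition $A^*$.

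*Step 4:* Accept $(A^*,\beta^*)$ with probability
$$1\wedge\left\{\prod_{l=1}^n\frac{f_{P^*,\tau}(e_l(\beta^*))}{f_{P,\tau}(e_l(\beta))}\prod_{j:w_j>1/n}\frac{e^{-\tau(\alpha_j+\Delta)^2/2}}{e^{-\tau\alpha_j^2/2}}\cdot\frac{\pi(\beta^*\mid A^*,\tau)\,r(\beta)}{\pi(\beta\mid A,\tau)\,r(\beta^*)}\right\}. \tag{4}$$

Step 1 augments the state by a conditional draw. Steps 2–4 form a Metropolis–Hastings update, since exchanging $\beta$ with $\beta^*$ and translating the heavy atoms is an involution with unit Jacobian. The move is therefore reversible. It resembles the group moves of Liu and Sabatti (2000). As in Papaspiliopoulos and Roberts (2008), only finitely many atoms need be generated, because the rest contribute at most $\sqrt\tau$ times their total weight to a mixture density.

**Theorem IV.** *Suppose (A1) and (A2) hold. For the restricted posterior, the chain that makes a Gibbs update or a pivot move with equal probability satisfies $n^{-1}\log t_{\rm rel}\to0$ almost surely, whatever the value of $D$.*

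## 5. EXAMPLES OF SLOW MIXING

Take $p=1$ and write $h_t=h(\epsilon+tx)$, so that $H(b)=h_{\beta_0-b}$. If $h_{t_1}>h_{t_2}$ for some $0<t_1<t_2$, then $D\ge h_{t_1}-h_{t_2}>0$ once $B$ contains $\beta_0-t_2$.

**Theorem V.** *(I) Let $f_0=0.5N(-2.5,1)+0.5N(2.5,1)$ and $x\sim\text{Bernoulli}(1/2)$. Then $h_4-h_{4.5}>1/500$.*

*(II) Let $x$ be bounded, with characteristic function $\varphi$ satisfying $|\varphi(t_1)|<|\varphi(t_2)|$ for some $0<t_1<t_2$. Then $h_{t_1}>h_{t_2}$ for some smooth positive density $f_0$ with Gaussian tails.*

Part (I) combines the residual density simulated by Kundu and Dunson (2011) with a binary predictor in place of their uniform ones. The model is correctly specified. For any alternating sampler and the unrestricted posterior, Theorem I gives two conclusions, each with probability tending to one.

First, let $\beta_0=4.5$ and start at the empty model. Taking $W=(-\infty,1/2)$ shows that all of the first $e^{n/500}$ draws of $\beta$ are below $1/2$. The least squares slope, by comparison, is $4.5+O_P(n^{-1/2})$.

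Second, let $\beta_0=0$ and start from the posterior conditioned on $\beta>4$. Since $h_{-t}=h_t$, we may take $W=(4,\infty)$. The irrelevant predictor is then included in all of the first $e^{n/500}$ draws.

The trap arises when the error in $\beta$ is near the distance between the modes. The upper mode of one group then lies on the lower mode of the other, and the DP fits three clusters. Correcting $\beta$ means passing through a density with four components and higher entropy. We have not optimized the constant $1/500$. With modes at $\pm a$, the difference $h_a-h_{2a}$ tends to $\log4-\frac32\log2=\frac12\log2$ as $a\to\infty$.

Part (II) applies to uniform predictors, for which $\varphi$ has isolated zeros. It also applies to every nondegenerate predictor with finitely many values, for which $\varphi$ is almost periodic.

## 6. DISCUSSION

Conditional conjugacy makes an iteration of semiparametric SSVS cheap, while the number of iterations is governed by the residual entropy. Exponential slowness requires a multimodal residual density together with non-Gaussian predictors, and it can then occur with a single predictor. When the fitted residual density is multimodal, it is therefore prudent to compare the output with a least squares fit and to include a joint move such as the one in Section 4.

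Our upper bounds are proved for fixed $p$ and the restricted posterior. They identify the exponential order only, and we do not claim polynomial mixing when $D=0$ or when the pivot move is used. Finer rates and growing $p$ are natural next questions.

## APPENDIX: PROOF OF RESULTS

Throughout, $c$ and $C$ are positive constants, $\phi$ is the standard normal density, and statements about the data hold almost surely for large $n$. By (A1), $\max_{i\le n}(|x_i|+|y_i|)=O(\log n)$, the eigenvalues of $X'X$ lie in $[cn,Cn]$, and $\min_b|e(b)|^2\ge cn$. We first record three facts.

*The prior.* For $\beta$ in a bounded set, all $A,A'$ and all $\tau,\tau'\in\mathcal T_n$,
$$n^{-C}\le\pi(\beta\mid A,\tau)\le n^C\pi(\beta\mid A',\tau'). \tag{5}$$
This is clear for the empty model. For a model with $p_\gamma\ge1$ predictors, let $\Omega=\tau X_\gamma'\Sigma_A^{-1}X_\gamma$. The density is a constant times $|\Omega|^{1/2}\psi(\beta_\gamma'\Omega\beta_\gamma)$, where $\psi(u)=\int g^{-p_\gamma/2}e^{-u/(2g)}\pi(g)\,dg$. The eigenvalues of $\Omega$ lie in $[n^{-C},n^C]$, because $I\le\Sigma_A\le(n+1)I$. The function $\psi$ is decreasing, and (A2) gives $\psi(n)\ge n^{-C}$ and $\psi(su)\ge s^{-C}\psi(u)$ for $s\ge1$. This proves (5).

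*The quadratic form.* For all $A$ and $b$,
$$Q_A(b)=\min_\eta\{|e(b)-A\eta|^2+|\eta|^2\}\ge n^{1/4}. \tag{6}$$
The equality is the usual ridge regression identity. Suppose the minimum is below $n^{1/4}$, and put $a=1/(8\sup f_0)$ and $s=2n^{-3/8}$. At most $n/4$ residuals are farther than $s$ from their $\eta_j$, and at most $n^{1/4}/a^2$ of the $\eta_j$ lie outside $[-a,a]$. So three quarters of the residuals lie in $[-a-s,a+s]$ or in one of $O(n^{1/4})$ intervals of length $2s$. The sets $\{y-x'b\in I\}$, with $I$ an interval, form a Vapnik–Chervonenkis class. Their empirical frequencies are therefore uniformly at most $|I|\sup f_0+O(\sqrt{\log n/n})$. The intervals above then hold a fraction at most $1/4+o(1)$ of the residuals, a contradiction.

*Continuity of entropy.* On a family of densities with uniformly bounded suprema and second moments, entropy is continuous in $L^1$. Indeed, $\int q^{1/2}\le C$ by Cauchy–Schwarz, $u\log u$ is Hölder of order $3/4$ on bounded sets, and
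$$\Big(\int|q-\tilde q|^{3/4}\Big)^2\le\int|q-\tilde q|\int|q-\tilde q|^{1/2}.$$
On such a family we also have $\int q\log^2q\le C\int q^{1/2}\le C$.

**Proof of Lemma 1:** The densities $q_b=Ef_0\{\cdot-x'(\beta_0-b)\}$ are uniformly bounded and $L^1$-continuous in $b$, so $H$ is continuous. The difference $H(b)-H(\beta_0)$ is the mutual information between $x$ and $y-x'b$. It is positive for $b\ne\beta_0$, since these variables are then correlated.

(i) The first inequality follows from (2). The function $Q_A^{1/2}$ is $C\sqrt n$-Lipschitz and at least one. Moving $b$ to the nearest point of $n^{-2}\mathbb Z^p$ therefore changes $\log L_A(b)$ by $o(1)$, uniformly in $A$. It suffices to bound $\sum_AL_A(b)$ at the $O(n^{2p})$ grid points of a bounded set.

Write $\sum_AL_A(b)=\mathcal L(e(b))$, where $\mathcal L(e)=\sum_A\pi(A)\int N(e;0,\tau^{-1}\Sigma_A)\,d\tau/\tau$. By scaling, $\int_{1\le|e|\le n}\mathcal L(e)\,de=2\log n$. Since the $e_i(b)$ are i.i.d. from $q_b$, Markov's inequality gives
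$$\Pr\Big\{1\le|e(b)|\le n,\ \ \mathcal L(e(b))>e^{n\varepsilon}\prod_iq_b(e_i(b))\Big\}\le2e^{-n\varepsilon}\log n .$$
The variables $\log q_b(e_i(b))$ are bounded above and have bounded second moments. By the one-sided Bernstein inequality, their sum exceeds $-nH(b)+n\varepsilon$ with probability at most $e^{-c_\varepsilon n}$. Eventually $1\le|e(b)|\le n$ throughout the bounded set. A union bound and the Borel–Cantelli lemma give (i).

(ii) For each $b$ and $\varepsilon>0$ there is a finite normal mixture $f$, with a common variance, such that
$$-E\log f(y-x'b)\le H(b)+\varepsilon. \tag{7}$$
To construct it, first take $(1-a)q_b+a\phi$ with $a$ small. Its cross entropy is at most $H(b)-\log(1-a)$. Next replace $q_b$ by $q_b*N(0,s^2)$ with $s<1$ small, which gives a density of the form $P*N(0,s^2)$. Finally replace $P$ by $(1-a)\tilde P+a\delta_0$, where $\tilde P$ is finitely supported and weakly close to $P$. This costs at most another $-\log(1-a)$ in the limit. In both approximations the densities are bounded above and are bounded below by a fixed multiple of a normal density, so dominated convergence applies.

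Suppose $f$ has $J$ components. Write $P$ in stick-breaking form (Sethuraman, 1994), and let $f^J_{P,\tau}\le f_{P,\tau}$ be the contribution of its first $J$ atoms. Let $\mathcal G_n$ be the set of $(P,\tau)$ such that $\tau$ and the first $J$ weights and atoms are within $\rho$ of those of $f$, and the remaining weights sum to less than $1/n$. Its prior mass is at least $cn^{-m}$, since the $J$th stick exceeds $1-1/n$ with probability $n^{-m}$.

On compact parameter sets, logarithms of $J$-term mixtures have the envelope $C(1+y^2+|x|^2)$. The uniform strong law therefore gives the following, simultaneously for all $f$, $b$, $z\in\mathbb R$ and $\varepsilon>0$. If $\rho$ is small enough, then for large $n$
$$\sum_i\log f^J_{P,\tau}(e_i(\beta)+\tilde z)\ge nE\log f(y-x'b+z)-n\varepsilon \tag{8}$$
whenever $(P,\tau)\in\mathcal G_n$, $|\beta-b|\le\rho$ and $|\tilde z-z|\le\rho$.

Take $b\in U$ with $H(b)$ close to $\inf_UH$. The set $U_\rho=\{\beta\in U:|\beta-b|\le\rho\}$ has positive $\lambda$-measure. By (5), and then by (7) and (8) with $z=0$,
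$$\mu(U)\ge n^{-C}\int_{U_\rho}\int_{\mathcal G_n}\prod_if_{P,\tau}(e_i(\beta))\,DP(dP)\frac{d\tau}\tau\,\lambda(d\beta)\ge n^{-C}e^{-n\{H(b)+2\varepsilon\}}.\qquad\square$$

**Proof of Theorem I:** Write $A\sim A'$ if $A_{-i}=A'_{-i}$ for some $i$. Each $A$ has at most $n^2$ such neighbors, and they satisfy $c_{A'}\le n^Cc_A$. In the stationary chain, a given transition takes $\beta$ out of $W$ with probability at most
$$\sum_{A\sim A'}\min\{\Pi(A,\beta\in W),\ \Pi(A',\beta\notin W)\}. \tag{9}$$

Fix $A\sim A'$, and let $Q_-$ be the quadratic form defined from $A_{-i}$ after deleting subject $i$. The minimization in (6) shows that
$$Q_-\le\min(Q_A,Q_{A'}),\qquad Q_A(b)\le Q_-(b)+4\max_le_l(b)^2.$$
On the compact set $\partial W$, the lower bound in (6) then gives $Q_-\ge(1-Cn^{-1/4}\log^2n)Q_A$.

Let $b_1\in W$ and $b_2\in B\setminus W$. The segment between them contains some $b\in\partial W$, and $Q_-(b)\le\max\{Q_-(b_1),Q_-(b_2)\}$ by convexity. Hence
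$$\min\{L_A(b_1),L_{A'}(b_2)\}\le n^Cc_AQ_-(b)^{-n/2}\le e^{o(n)}\max_{\partial W}L_A .$$
By (2) and Lemma 1(i), the sum (9) is at most
$$\exp\{-n\min_{\partial W}H+o(n)\}/\mu(B). \tag{10}$$
The starting law has density at most $\mu(B)/\mu(U)$ with respect to the stationary law. A union bound over the $T$ transitions and Lemma 1(ii) finish the proof. $\square$

**Proof of Theorem II:** For the lower bound we may assume $D>0$, since $t_{\rm rel}\ge1/2$. Choose $b$ and $u$ with $H(b)<u<H^*(b)$, and let $W$ be the component of $\{H<u\}\cap B$ containing $b$. It is open and path connected, $H=u$ on $\partial W$, and $\beta_0\notin\overline W$. Lemma 1 gives $\Pi(W)\to0$ and $\mu(W)\ge e^{-nH(b)-o(n)}$. Taking $F=1\{\beta\in W\}$ and using (10), we get $t_{\rm rel}\ge e^{n\{u-H(b)\}-o(n)}$. The difference $u-H(b)$ can be taken arbitrarily close to $D$.

For the upper bound write $\xi=(\beta,\tau)$. For a finite measure $\nu$ and a variable $Z$, let
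$$V_\nu(F)=\inf_{a\in\mathbb R}\int(F-a)^2d\nu,\qquad V_\nu(F\mid Z)=\inf_G\int\{F-G(Z)\}^2d\nu,$$
$$\mathcal E_\nu(F)=V_\nu(F\mid A)+\sum_iV_\nu(F\mid A_{-i},\xi).$$
Then $t_{\rm rel}=(n+1)\sup_FV_\mu(F)/\mathcal E_\mu(F)$. The theorem follows from the next lemma with $U=B$, $b_*=\beta_0$ and any $d>D$. $\square$

**Lemma 3.** *Let $U\subset B$ be a fixed closed cube, $b_*\in U$ and $d\ge0$. Suppose every $b\in U$ is joined to $b_*$ by a path in $U$ on which $H\le H(b)+d$. Let $\mu_U$ be the restriction of $\mu$ to $\xi\in U\times\mathcal T_n$. Then $V_{\mu_U}(F)\le e^{nd+o(n)}\mathcal E_{\mu_U}(F)$, uniformly in $F$.*

**Proof:** Write $\nu\approx\nu'$ if $e^{-o(n)}\nu\le\nu'\le e^{o(n)}\nu$. The functionals above are monotone and homogeneous in the measure, so we may pass freely between such measures. This is the perturbation principle of Holley and Stroock (1987). Steps 1–3 reduce the problem to a finite mixture, and Steps 4–5 treat that mixture by a path argument.

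*Step 1: Discretizing the atoms.* Let $R=n^{1/4}\log^2n$, $\delta=1/\log n$ and $\mathcal A=\delta\mathbb Z\cap[-R,R]$. Then $M=|\mathcal A|=O(n^{1/4}\log^3n)$. The standardized residuals $u_i=\sqrt\tau\,e_i(\beta)$ satisfy $|u_i|\le R/2$, and
$$N(Y^n;X\beta,\tau^{-1}\Sigma_A)=\tau^{n/2}\prod_{j=1}^k\int\phi(a)\prod_{i:A_{ij}=1}\phi(u_i-a)\,da .$$
The $j$th integrand is proportional to a normal density with mean in $[-R/2,R/2]$ and precision $n_j+1$. Let $\varrho$ be the ratio of its Riemann sum over $\mathcal A$ to its integral, and put $s=\delta\sqrt{n_j+1}$.

The Riemann sum of a unimodal function over $\delta\mathbb Z$ differs from its integral by at most $\delta$ times its maximum. The points outside $[-R,R]$ contribute a relative amount below $\delta/10$. Hence $1-s/2\le\varrho\le1+s$. The grid point nearest the mean also gives $\varrho\ge s(2\pi)^{-1/2}e^{-s^2/8}$. Using the first lower bound for $s\le1$ and the second for $s>1$, we find $|\log\varrho|\le s+s^2\le4\delta n_j$. The total error in the logarithm is at most $4\delta n=o(n)$.

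By (5) we may also replace the prior on $\beta$ by the probability measure $\pi_*(d\beta)=\pi(\beta\mid 1_n,1)\lambda(d\beta)$. Put $m_a=m\delta\phi(a)\le1$. Then $\mu_U$ is $\approx$ the $(A,\xi)$-marginal of
$$\nu(A,S,d\xi)=\frac{\prod_jm_{a_j}\Gamma(n_j)}{(m)_n}\prod_i\sqrt\tau\,\phi(u_i-S_i)\ \pi_*(d\beta)\frac{d\tau}\tau,\qquad\xi\in U\times\mathcal T_n .$$
Here $S\in\mathcal A^n$ ranges over label vectors that take a constant value $a_j$ on each cluster $j$. Different clusters may share a label.

*Step 2: Removing the partition.* Under $\nu$, given $S$, the partition is independent of $\xi$. It consists of independent Chinese restaurant partitions of the classes $\{i:S_i=a\}$, with parameters $m_a$.

Consider the random-scan Gibbs sampler for one such partition of $N\ge2$ subjects. The chosen subject opens a new cluster with probability $m_a/(m_a+N-1)$, and otherwise copies the cluster of a uniformly chosen other subject. Trace the copies backward in time, as in the Moran model, ending a line when it opens a new cluster. While at least two lines remain, a step merges two of them with probability at least $2/N^2$. Once at most one remains, the final partition does not depend on the initial one. The distance to stationarity after $t$ steps is thus $O\{t^N(1-2/N^2)^t\}$, and the spectral gap is at least $2/N^2$. Tensorizing over the classes gives
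$$V_\nu(F\mid S,\xi)\le n\sum_iV_\nu(F\mid S,A_{-i},\xi)\le n\,\mathcal E_\nu(F).$$

Let $\bar F=E_\nu(F\mid S,\xi)$. Since $V_\nu(F)=V_\nu(F\mid S,\xi)+V_\nu(\bar F)$, it remains to bound $V_\nu(\bar F)$. Conditional expectation given $(S,\xi)$ maps functions of $A$ to functions of $S$. It also maps functions of $(A_{-i},\xi)$ to functions of $(S_{-i},\xi)$, because deleting a subject from a Chinese restaurant partition leaves another one with the same parameter. Jensen's inequality therefore gives
$$V_\nu(\bar F\mid S)+\sum_iV_\nu(\bar F\mid S_{-i},\xi)\le\mathcal E_\nu(F). \tag{11}$$

*Step 3: Introducing weights.* Let $N_a$ be the number of subjects with label $a$. Summing the first factor of $\nu$ over $A$ gives $\prod_a(m_a)_{N_a}/(m)_n$. We have $m_aN!/n\le(m_a)_N\le N!$ for $0\le N\le n$, and $\sum_a\log(n/m_a)=O(MR^2)=o(n)$. With Stirling's formula, uniformly in $S$,
$$\frac{\prod_a(m_a)_{N_a}}{(m)_n}\approx\frac{\prod_aN_a!}{n!}\approx\prod_a(N_a/n)^{N_a}.$$

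Let $\mathcal W$ be the set of probability vectors on $\mathcal A$ whose entries are multiples of $n^{-3}$ and at least $n^{-2}$. Then $|\mathcal W|\le n^{3M}=e^{o(n)}$. By rounding up, every probability vector $\tilde w$ admits some $w\in\mathcal W$ with $w\ge(1-1/n)\tilde w$. Hence $\prod_a(N_a/n)^{N_a}\approx\sum_{w\in\mathcal W}\prod_aw_a^{N_a}$. With $\theta=(w,\xi)$, the $(S,\xi)$-marginal of $\nu$ is therefore $\approx$ that of
$$\nu'(S,d\theta)=\ell(S,\theta)\,\pi_*(d\beta)\frac{d\tau}\tau,\qquad \ell(S,\theta)=\prod_iw_{S_i}\sqrt\tau\,\phi(u_i-S_i).$$

Under $\nu'$ the labels are independent given $\theta$. The Efron–Stein inequality gives
$$V_{\nu'}(\bar F\mid\theta)\le\sum_iV_{\nu'}(\bar F\mid S_{-i},\theta)\le\sum_iV_{\nu'}(\bar F\mid S_{-i},\xi).$$
Let $G=E_{\nu'}(\bar F\mid S)$ and $\tilde G=E_{\nu'}(\bar F\mid\theta)$. By (11), both $\int(\bar F-G)^2d\nu'$ and $\int(\bar F-\tilde G)^2d\nu'$ are at most $e^{o(n)}\mathcal E_\nu(F)$. It now suffices to prove
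$$V_{\nu'}(G)\le e^{nd+o(n)}\int\{G(S)-\tilde G(\theta)\}^2d\nu'. \tag{12}$$

*Step 4: Reduction to paths.* Partition $U\times\mathcal T_n$ into congruent boxes with sides between $n^{-3}/2$ and $n^{-3}$. Each has mass in $[n^{-C},1]$ under $\pi_*(d\beta)\,d\tau/\tau$. A *cell* $v$ is a box together with a vector $w\in\mathcal W$, so there are $e^{o(n)}$ cells. Two cells are adjacent if their boxes touch or coincide and their weights differ by at most $3n^{-3}$ in each entry.

The derivatives of $\log\ell$ in $\xi$ are $O(n^2\log^4n)$, and adjacent weights have ratios at most $1+3/n$. So $\ell(S,\cdot)$ varies by a bounded factor over any two adjacent cells, uniformly in $S$. Let $\ell_v(S)$ be its value at the center of $v$, and put
$$Z_v=\sum_S\ell_v(S),\qquad G_v=Z_v^{-1}\sum_S\ell_v(S)G(S),\qquad\sigma_v^2=\sum_S\ell_v(S)\{G(S)-G_v\}^2 .$$
Since $G_v$ minimizes the last sum over constants, $\sum_v\sigma_v^2\le n^C\int(G-\tilde G)^2d\nu'$. For adjacent cells, Jensen's inequality gives
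$$Z_v(G_v-G_{v'})^2\le\sum_S\ell_v(S)\{G(S)-G_{v'}\}^2\le C\sigma_{v'}^2.$$

Suppose every cell $v$ is joined to one cell $v_*$ by a path on which $Z\ge e^{-nd-o(n)}Z_v$, with a uniform error term. We may take the path to be simple. Cauchy–Schwarz along it gives $Z_v(G_v-G_{v_*})^2\le e^{nd+o(n)}\sum_{v'}\sigma_{v'}^2$. Since
$$V_{\nu'}(G)\le C\sum_v\{\sigma_v^2+Z_v(G_v-G_{v_*})^2\},$$
inequality (12) follows.

*Step 5: Construction of the paths.* The function $Z(w,\xi)=\prod_i\sum_aw_a\sqrt\tau\phi(u_i-a)$ is log-concave in $w$, as in Lindsay (1983). Let $\hat Z(\xi)$ be its maximum over $\mathcal W$. Along the segment from any $w$ to a maximizer, $Z$ is at least $Z(w,\xi)$. Take points on this segment at spacing at most $n^{-3}$, and round their entries up or down to obtain elements of $\mathcal W$. This gives a path of cells on which $Z\ge cZ(w,\xi)$. By optimizing $w$ after each change of box, we can thus follow any chain of touching boxes while keeping $Z$ above a constant times the minimum of $\hat Z$ on the chain.

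We claim that, uniformly over mixing distributions $P$ and precisions $\tau'\le\tau$,
$$\hat Z(\beta,\tau)\ge e^{-o(n)}\prod_if_{P,\tau'}(e_i(\beta)). \tag{13}$$
Indeed, $f_{P,\tau'}$ is also a normal location mixture with precision $\tau$. In standardized units, moving its mixing mass outside $[-R/2,R/2]$ to the nearer endpoint increases each factor. Next round each location $a$ at random to an adjacent grid point $\tilde a$, with $E\tilde a=a$. Jensen's inequality gives $E\phi(u-\tilde a)\ge\phi(u-a)e^{-\delta^2/8}$. Rounding the weights into $\mathcal W$ costs a factor of at most $(1-1/n)^n$ in the product. This proves (13).

We obtain three uniform bounds:
$$\hat Z(b,\tau)\ge e^{-o(n)}\hat Z(b,\tau')\ \ (\tau\ge\tau'),\qquad \hat Z(b,\sqrt n)\ge e^{-nH(b)-o(n)},\qquad Z_v\le e^{-nH(b_v)+o(n)},$$
where $b_v$ is the value of $\beta$ at the center of $v$. The first is a case of (13). The second follows from (13), (7) and (8), using a finite cover of $U$ and the continuity of $H$. The third follows from $Z_v\le n^C\nu'(v)$ and Lemma 1(i), since the $\xi$-marginals of $\nu'$ and $\mu_U$ are related by $\approx$.

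Starting from $v$, first optimize $w$, then raise $\tau$ to $\sqrt n$, and then follow the assumed path from $b_v$ to $b_*$. End at a fixed maximizing cell $v_*$ over $(b_*,\sqrt n)$. In the first two stages $Z\ge e^{-o(n)}Z_v$. In the last, $Z\ge e^{-n\{H(b_v)+d\}-o(n)}\ge e^{-nd-o(n)}Z_v$. These are the paths required in Step 4. $\square$

**Proof of Lemma 2:** By continuity of entropy we may assume that $Z$ takes finitely many values $z_j$, with probabilities $p_j$. The density of $\epsilon+tZ$ is then $q_t=\sum_jp_jf_0(\cdot-tz_j)$. For $q\ge0$,
$$-q\log q=\int_0^\infty\{1-e^{-sq}-q(1-e^{-s})\}\frac{ds}{s^2},$$
since both sides vanish at $0$ and $1$ and have second derivative $-1/q$. For each $q$ the integrand has constant sign, and $\int|q_t\log q_t|<\infty$. Fubini's theorem gives
$$h(\epsilon+tZ)=\int_0^\infty\Big[\int\{1-e^{-sq_t(y)}\}\,dy-(1-e^{-s})\Big]\frac{ds}{s^2}.$$
It suffices to show that the inner integral is nondecreasing in $t$.

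Let $\zeta_j$ be independent standard exponential variables, and let $I_j=\{y:sp_jf_0(y)>\zeta_j\}$. A point $y$ avoids all the sets $tz_j+I_j$ with probability $e^{-sq_t(y)}$. Hence
$$\int\{1-e^{-sq_t(y)}\}\,dy=E\,\Big|\bigcup_j(tz_j+I_j)\Big|.$$
The $I_j$ are bounded intervals, and they are nested because they are level sets of one function. Discard the empty ones and write $[l_j,r_j]$ for the closures of the others.

The length of the union is continuous and piecewise linear in $t$. We differentiate it, as Csikós (1998) does for unions of balls. Away from finitely many $t>0$, a component of the union with left end $tz_i+l_i$ and right end $tz_j+r_j$ contributes $z_j-z_i$ to the derivative. Both intervals lie in this component, so
$$tz_i+l_i\le tz_j+l_j,\qquad tz_i+r_i\le tz_j+r_j .$$
If $z_j<z_i$, these force $l_i<l_j$ and $r_i<r_j$, which contradicts nesting. Every contribution is therefore nonnegative. $\square$

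**Proof of Theorem III:** Put $Z=x'(\beta_0-b)$, so that $H\{\beta_0+s(b-\beta_0)\}=h(\epsilon+sZ)$. For $0\le s\le1$ this is at most $H(b)$. In case (I) this is Lemma 2. In case (II) it holds because adding an independent variable cannot reduce entropy. The straight path thus gives $H^*(b)=H(b)$, and Theorem II applies. $\square$

**Proof of Theorem IV:** We use a decomposition argument in the style of Madras and Randall (2002). Let $\Lambda(d\omega,d\omega')$ be $\mu(d\omega)$ times the pivot kernel, so that both marginals of $\Lambda$ are $\mu$. Put
$$\mathcal E^+(F)=\mathcal E_\mu(F)+\int\{F(\omega)-F(\omega')\}^2d\Lambda .$$
We must show that $V_\mu(F)\le e^{o(n)}\mathcal E^+(F)$.

Fix $\varepsilon>0$ and divide $B$ into finitely many closed cubes on which $H$ oscillates by at most $\varepsilon$. Let $U_0$ be one that contains $\beta_0$. For each cube $U$, let $F_U$ be the mean of $F$ under $\mu_U$, and let $\Lambda_U$ be the $\Lambda$-measure of the transitions that take $\beta$ from $U$ to $U_0$. Lemma 3 gives $V_{\mu_U}(F)\le e^{n\varepsilon+o(n)}\mathcal E^+(F)$. Integrating over these transitions,
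$$\Lambda_U(F_U-F_{U_0})^2\le3\{V_{\mu_U}(F)+\mathcal E^+(F)+V_{\mu_{U_0}}(F)\}.$$
We show below that
$$\Lambda_U\ge e^{-3n\varepsilon-o(n)}\mu(U). \tag{14}$$
It then follows that
$$V_\mu(F)\le\sum_U\{V_{\mu_U}(F)+\mu(U)(F_U-F_{U_0})^2\}\le e^{4n\varepsilon+o(n)}\mathcal E^+(F),$$
which suffices since $\varepsilon$ is arbitrary.

Let $b$ be the center of $U$ and choose $f$ as in (7). By (3), the event $\kappa\{x'(\beta_0-b)\}\le H(b)+\varepsilon$ has positive probability. Almost surely it occurs for some subject $i$, whose index does not depend on $n$.

Consider the moves that use this subject and have $(P,\tau)\in\mathcal G_n$, with $\beta\in U$ and $\beta^*\in U_0$ in small fixed neighborhoods of $b$ and $\beta_0$. Exactly the first $J$ atoms are translated. Hence the second product in (4) is bounded below, and $f_{P^*,\tau}\ge f^J_{P,\tau}(\cdot-\Delta)$. Apply (8) at $b$ with $z=0$, and at $\beta_0$ with $z=x_i'(\beta_0-b)$. Both the current and the proposed mixture likelihoods are at least $e^{-n\{H(b)+2\varepsilon\}}$.

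By (5), the prior densities of $\beta$ and $\beta^*$ are at least $n^{-C}$ whatever the partitions. The same bound holds for $r$, for the prior mass of $\mathcal G_n$, and for the probability of choosing $i$. The density of accepted moves is the minimum of the forward and reverse densities, so $\Lambda_U\ge n^{-C}e^{-n\{H(b)+2\varepsilon\}}$. Lemma 1(i) gives $\mu(U)\le e^{-n\{H(b)-\varepsilon\}+o(n)}$, and (14) follows. $\square$

**Proof of Theorem V:** (I) After a translation, $\epsilon+tx$ has density $q=\sum_{j=1}^4q_j$, where $q_j=\phi(\cdot-a_j)/4$ and $a=(0,t,5,5+t)$. The derivative of $a$ in $t$ is $\dot a=(0,1,0,1)$. Put $I_{jk}=\int q_jq_k/q$. Integration by parts gives
$$\dot h_t=\sum_{j,k}\dot a_j\int(y-a_k)\frac{q_jq_k}q\,dy=\sum_{j<k}(\dot a_j-\dot a_k)(a_j-a_k)I_{jk},$$
where the second equality uses $\int(y-a_j)q_j\,dy=0$. With $u=5-t$,
$$\dot h_t=tI_{12}+tI_{34}+(5+t)I_{14}-uI_{23}.$$

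For the positive terms, let $2s=|a_j-a_k|$. Then
$$I_{jk}\le\int\frac{q_jq_k}{q_j+q_k}=\frac14\int\frac{\phi(y)e^{-s^2/2}}{2\cosh(sy)}\,dy\le\frac{\pi\phi(s)}{8s}.$$
For the negative term, Cauchy–Schwarz and Gaussian integration give, for $t\ge4$,
$$I_{23}\ge\frac{(\int q_2q_3)^2}{\int q_2q_3q}=\frac{\sqrt3}{16}\,\frac{e^{-u^2/6}}{1+e^{-5t/3}}\ge0.108\,e^{-u^2/6}.$$
Since $\frac\pi4\phi(4.5)<0.00002$, we have on $[4,4.5]$
$$\dot h_t\le\frac\pi2\phi(t/2)+0.00002-0.108\,ue^{-u^2/6}.$$

The right side is convex on this interval, because $\phi$ is convex on $[1,\infty)$ and $ue^{-u^2/6}$ is concave on $[0,3]$. At $t=4$ it is below $0.08484-0.09141<-0.0065$. At $t=4.5$ it is below $0.04988-0.05179<-0.0019$. Integrating the chord gives $h_4-h_{4.5}\ge(0.0065+0.0019)/4=0.0021$.

(II) Take $f_0(y)=c_ss^{-1}\phi(y/s)(1+\frac12\cos y)$, where the normalizing constant $c_s$ tends to one as $s\to\infty$. Since $x$ is bounded, the density $q$ of $\epsilon+tx$ satisfies
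$$s\,q(sz)=c_s\,\phi(z)\,k_t(sz)\,e^{O\{(1+|z|)/s\}},\qquad k_t(y)=1+\tfrac12|\varphi(t)|\cos(y-\vartheta_t),$$
for some phase $\vartheta_t$. Dominated convergence removes the error factor, and the periodic factors may be replaced by their averages in the limit. Thus
$$h_t-\log s\to-\int\phi\log\phi-\frac1{2\pi}\int_0^{2\pi}k_t\log k_t .$$
The last integral is an even and strictly convex function of the amplitude of the cosine, so it increases strictly with $|\varphi(t)|$. Hence $h_{t_1}>h_{t_2}$ for large $s$. $\square$
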